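\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Best Regret of Convex Outcome-Weighted Learning for Linear Treatment Rules under Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augmented multistage outcome-weighted learning (AMOL; Liu et al., 2016) improves outcome-weighted learning by changing its weights while keeping the optimization convex. We determine how far this approach can go for linear rules. Consider a balanced trial of $n$ subjects with independent, additive, symmetric log-concave errors. The optimal rule is linear with margin $\gamma$, the effects are bounded by $B$, the dimension is unrestricted, and a supplied baseline is within $\delta$ of the main effect. A learner minimizes a ridge-penalized sum of convex losses of the linear score. The losses may depend arbitrarily on all treatments and residuals, but not otherwise on the covariates. When $\gamma$ is below a universal constant and $n\gamma^2\ge2$, the minimax regret of these learners is, up to universal factors,
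\[
\min\Big\{B,\ Q\Big(\frac1n\Big)-Q\Big(\frac1{n\gamma^2}\Big)+\delta+\frac B{n\gamma^2}\Big\},
\]
where $Q$ is the upper quantile function of the error. With an exact baseline and fixed $\gamma$ and $B$, the best rate is $1/n$ for uniform errors and $(\log n)^{-1/2}$ for normal errors, and no such learner is uniformly consistent for Laplace errors. These lower bounds in $n$ already hold with two covariates. The optimum is attained by keeping only the extreme residuals. We also show, in a $K$-stage normal model with known nuisance functions and large $B$, that the efficient augmentation in AMOL has worst-case population regret of order $\sqrt K$ times that of the simple augmentation.
\end{abstract}

\section{Introduction}

A dynamic treatment regimen assigns treatment at each stage according to a patient's history. Linear rules are attractive because clinicians can read them and because they can be fitted with many tailoring variables. A linear rule may correctly describe \emph{who} benefits from a treatment even when no simple model describes \emph{how much} they benefit. One would like a method that needs only the first kind of description.

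Outcome-weighted learning (O-learning; Zhao et al., 2012, 2015) pursues this goal by solving a weighted classification problem. Liu et al.\ (2016) proposed a general framework for improving it. They replace the outcome by a less variable surrogate, subtract a fitted baseline, and restore convexity by reversing the treatment label when the residual is negative. They argue that the gain from lower variance does not depend on the large margin loss used. Their risk bounds for the resulting method, AMOL, concern Gaussian kernels, whereas their simulations use the linear kernel. Zhou et al.\ (2017) also use residuals, but with a non-convex ramp loss. Wang (2026) gives a recent kernel theory for general losses.

It is known that convex losses can select a poor linear classifier. Long and Servedio (2010) showed this under random label noise. Ben-David et al.\ (2012) showed that a loss of order $1/\gamma$ relative to the margin error is unavoidable. Related lower bounds were obtained for kernels by Daniely et al.\ (2014) and for Massart noise by Diakonikolas et al.\ (2019). Kitagawa et al.\ (2021) studied the corresponding failure of consistency for constrained treatment rules. These results concern binary labels or given weights. With a continuous outcome, the analyst can also transform the residuals, give each subject a different loss, and change both with the sample size. The earlier bounds do not cover this freedom, and we show that it can restore consistency.

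This paper makes three contributions, under the model of Section 2. First, for small margins we prove a finite-sample lower bound for all these choices of weights and convex losses. It is governed by the gap between two extreme quantiles of the error, and it is linear in the error of the baseline. Second, we match the bound up to universal constants, for every symmetric log-concave error law, by one change to the weights of AMOL. To our knowledge, this is the first sharp characterization of what outcome transformation can achieve in convex O-learning. Third, we show that the two augmentations of Liu et al.\ can be ranked in opposite orders by variance and by worst-case population regret.

Section 2 defines the model and the learners. Section 3 gives the lower and upper bounds. Section 4 treats AMOL itself, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

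\section{Methodologies}

\subsection{Treatment Rules and O-Learning}

We observe independent copies $(H_i,A_i,R_i)$, $i=1,\dots,n$, of covariates $H\in\mathbb R^d$, a treatment $A\in\{-1,1\}$ and a reward
\begin{equation}\label{model}
R=m(H)+A\tau(H)+\xi .
\end{equation}
The treatment is a fair sign independent of $H$. The error $\xi$ is independent of $(H,A)$ and, except in Section 4, has a symmetric log-concave density $\varphi$. A rule ${\cal D}$ has value $E[m(H)+{\cal D}(H)\tau(H)]$. Its regret, or loss of value relative to the best rule, is
\[
\Reg({\cal D})=2E\big[|\tau(H)|\,I\{{\cal D}(H)\tau(H)<0\}\big].
\]
Throughout, $\sgn(0)=1$, and $\asymp$ denotes equality up to universal positive factors.

The analyst is supplied with a fixed baseline function $s$. Let ${\cal P}(\gamma,B,\delta)$ be the collection of models and baselines, in any dimension $d$, that satisfy the following conditions.

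\medskip
\noindent(C.1) $\|H\|\le1$, and some unit vector $v$ has $|v^TH|\ge\gamma$ and $\tau(H)\,v^TH\ge0$ almost surely.

\noindent(C.2) $|\tau(H)|\le B$.

\noindent(C.3) $|m(H)-s(H)|\le\delta$.
\medskip

\noindent Thus ${\cal D}^*(H)=\sgn(v^TH)$ is optimal, and the size of the effect is not modelled. The case $\delta=0$ represents ideal residualization.

Put $W_i=A_i\{R_i-s(H_i)\}$. With the linear kernel, single-stage AMOL minimizes
\begin{equation}\label{amol}
\sum_{i=1}^n|W_i|\,\big\{1-\sgn(W_i)(b+\theta^TH_i)\big\}^++\lambda\|\theta\|^2 .
\end{equation}

\subsection{General Framework for Convex O-Learning}

A \emph{convex learner} takes two steps.

\medskip
\noindent{\it Step 1.} From $\{A_i,R_i,s(H_i)\}_{i\le n}$ and independent random numbers, it chooses convex functions $L_1,\dots,L_n:\mathbb R\to\mathbb R$ and a number $\lambda>0$. It may know $n,\varphi,\gamma,B$ and $\delta$.

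\noindent{\it Step 2.} It chooses an intercept $\widehat b$, using all the data in any way. It returns $\widehat{\cal D}(H)=\sgn(\widehat b+\widehat\theta^TH)$, where $\widehat\theta$ minimizes
\begin{equation}\label{crit}
\sum_{i=1}^nL_i(\widehat b+\theta^TH_i)+\lambda\|\theta\|^2 .
\end{equation}

Step 2 includes a zero intercept and a jointly fitted intercept, penalized or not. The class contains (\ref{amol}), O-learning with any shift of the outcome, and any convex margin loss with transformed, truncated, ranked or class-balanced weights. It also contains the ridge versions of the convex benefit-score criteria of Chen et al.\ (2017), least squares regression of $W$ on $H$, and sums of regression and classification losses. We study
\[
{\cal R}_n(\gamma,B,\delta)=\inf_{\text{convex learners}}\ \sup_{{\cal P}(\gamma,B,\delta)}E\Reg(\widehat{\cal D}).
\]

\subsection{Tail-Weighted O-Learning}

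For $0<p\le1/2$, define $Q(p)$ by $P\{\xi>Q(p)\}=p$. The \emph{tail-weighted learner} sets $\widehat b=0$ and minimizes
\begin{equation}\label{tail}
\sum_{i=1}^nI\{|W_i|>\delta+Q(1/n)\}\,\big\{1-\sgn(W_i)\theta^TH_i\big\}^++\tfrac12\|\theta\|^2 .
\end{equation}
It uses the same labels as (\ref{amol}), but keeps a subject only if the residual exceeds the typical size of the largest error in the trial. It does not require $\gamma$ or $B$.

\section{Theoretical Results}

For $1\le k\le n/2$, let
\[
\Delta_n(k)=Q(1/n)-Q(k/n).
\]
This is the population analogue of the distance between the largest and the $k$th largest of $n$ errors. Our first theorem shows that no convex learner can do better than this distance.

\begin{thm}\label{lower}
There are universal constants $c,\gamma_0>0$ such that the following hold for every symmetric log-concave $\varphi$, $B>0$, $\delta\ge0$, $0<\gamma\le\gamma_0$ and $n\ge2\gamma^{-2}$.

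\noindent(a) There is a member of ${\cal P}(\gamma,B,\delta)$ such that, for any list of at most $\exp(c/\gamma)$ convex learners, with probability at least $3/4$ every learner on the list has
\[
\Reg(\widehat{\cal D})\ge c\min\{B,\ \Delta_n(\gamma^{-2})+\delta\}.
\]
(b) There is a member of ${\cal P}(\gamma,B,0)$ with $d=2$ under which every convex learner has
\[
E\Reg(\widehat{\cal D})\ge c\min\{B,\Delta_n(2)\}.
\]
\end{thm}

The unfavorable model does not depend on the learner. Part (a) therefore also applies when the loss and penalty are selected from a list of the stated size by cross-validation, or even by their true regret. Its construction uses $O(n^2)$ covariates. Since $\Delta_n(2)\ge\gamma^2\Delta_n(\gamma^{-2})$ by Lemma \ref{quant}, part (b) shows that two covariates suffice to force the dependence on $n$.

The construction mixes subjects who have a treatment effect and lie near the boundary with subjects who have no effect and lie far from it. If the effect is smaller than the quantile gap, the residuals do not separate the two groups well enough. Curvature placed on the first group is then also placed on the second. This keeps the coefficient of the true tailoring variable small, and a less accurate covariate determines the rule. The use of distant points and a competing covariate follows Long and Servedio (2010). The main work here is to handle arbitrary losses chosen from the sample, including those that act on only a few observations.

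Our next theorem shows that the lower bound is attained.

\begin{thm}\label{upper}
Let $\varphi$ be symmetric and log-concave, $\gamma\le1/5$ and $n\ge2\gamma^{-2}$. On ${\cal P}(\gamma,B,\delta)$, the tail-weighted learner satisfies
\[
E\Reg(\widehat{\cal D})\le7\Delta_n(\gamma^{-2})+4\delta+\frac{8B}{n\gamma^2}.
\]
\end{thm}

\begin{cor}\label{sharp}
Under the conditions of Theorem \ref{lower},
\[
{\cal R}_n(\gamma,B,\delta)\asymp\min\Big\{B,\ \Delta_n(\gamma^{-2})+\delta+\frac B{n\gamma^2}\Big\}.
\]
For fixed $\varphi,\gamma,B$ and $\delta$, this tends to zero if and only if $\delta=0$ and the hazard function $\varphi(w)/P(\xi>w)$ is unbounded.
\end{cor}

Three error laws illustrate the result.
\begin{center}
\begin{tabular}{lll}
\hline
Error & $\Delta_n(\gamma^{-2})$ & Best rate in $n$ when $\delta=0$\\
\hline
Uniform on $[-\sigma,\sigma]$ & $2\sigma(\gamma^{-2}-1)/n$ & $1/n$\\
$N(0,\sigma^2)$ & $\asymp\sigma\log(1/\gamma)/\sqrt{\log n}$ & $(\log n)^{-1/2}$\\
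Laplace with scale $\sigma$ & $2\sigma\log(1/\gamma)$ & no convergence\\
\hline
\end{tabular}
\end{center}
Errors with equal variances can thus give entirely different rates. The term $\delta$ shows that no convex learner is robust to a misspecified baseline, even though the randomization probability is known.

Neither obstruction is due to a lack of information. Let $\phi(u)=\max\{-1,\min(u,1)\}$, and maximize the non-concave ramp criterion $\sum_iW_i\phi(\theta^TH_i/\gamma)$ over $\|\theta\|\le1$, in the spirit of Zhou et al.\ (2017). The regret of $\sgn(\theta^TH)$ is at most $2E[W\{\phi(v^TH/\gamma)-\phi(\theta^TH/\gamma)\}]$. The usual symmetrization and contraction inequalities therefore bound the expected regret by
\[
4\sqrt{\frac{EW^2}{n\gamma^2}}\le4\sqrt{\frac{B^2+\delta^2+\Var(\xi)}{n\gamma^2}} .
\]
With normal errors, $\delta=0$ and the other parameters fixed, regret $\varepsilon$ is thus attainable with $O(\varepsilon^{-2})$ subjects. The best convex learner needs $\exp\{\Theta(\varepsilon^{-2})\}$.

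\section{Application to Multistage AMOL}

We now consider the weights actually used by AMOL. Call $\sgn(b+\theta^TH)$ a \emph{population AMOL rule} if $(b,\theta)$ minimizes $E[|W|\{1-\sgn(W)(b+\theta^TH)\}^+]$. The next theorem is a weighted counterpart of the bounds of Ben-David et al.\ (2012). We need it to compare the two augmentations, and it does not require log-concavity.

\begin{thm}\label{pop}
In (\ref{model}), let $\xi$ be symmetric with $\mu=E|\xi|\in(0,\infty)$, and let $\gamma\le1/5$. On ${\cal P}(\gamma,B,0)$, every population AMOL rule has regret at most $\min(2B,\mu/\gamma)$. For some member with $d=2$, such rules exist and all have regret at least $\min(B,\mu/\gamma)/40$.
\end{thm}

Consider a trial with $K\ge2$ stages and independent fair randomizations. All covariates $H$ are measured at baseline, and the rewards are
\[
R_j=r_j(H,A_1,\dots,A_j)+\xi_j,\qquad j=1,\dots,K,
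\]
with independent $N(0,\sigma^2)$ errors. Here $j$ indexes stages. Let $g_j(H,A_1,\dots,A_{j-1})$ be the optimal expected reward from stage $j$ onward, with $g_{K+1}=0$, and write $r_1+g_2=m(H)+A_1\tau(H)$. We give AMOL the true $g_j$, the true $m$ and the optimal rules after stage 1.

Let $I_j$ indicate that the subject follows these rules at stages $2,\dots,j$, with $I_1=1$. Put $w_j=2^{j-1}I_j$ and $N_j=R_2+\dots+R_{j-1}+g_j$. The first-stage pseudo-outcomes in Sections 2.3 and 2.4 of Liu et al.\ (2016) are
\begin{align*}
\widetilde R_{\rm simple}&=R_1+w_KN_{K+1}+(1-w_K)N_2,\\
\widetilde R_{\rm efficient}&=R_1+w_KN_{K+1}+\sum_{j=2}^K(w_{j-1}-w_j)N_j .
\end{align*}

\begin{cor}\label{multi}
In this model, the conditional variances of the two pseudo-outcomes given $(H,A_1)$ are $\sigma^2\{1+(K-1)2^{K-1}\}$ and $\sigma^2(2^K-1)$, respectively. For $\gamma\le1/5$, the worst-case regrets of the first-stage population AMOL rules under (C.1) and (C.2) are, up to universal factors,
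\[
\min(B,\sigma\sqrt K/\gamma)\quad\text{(simple)},\qquad
\min(B,\sigma K/\gamma)\quad\text{(efficient)}.
\]
\end{cor}

When $B\ge\sigma K/\gamma$, the efficient augmentation lowers the variance by a factor of order $K$ and raises the worst-case regret by a factor of order $\sqrt K$.

\section{Discussion}

For linear rules, the framework of Liu et al.\ (2016) can be improved, and Corollary \ref{sharp} gives the limit of the improvement. With normal errors and an exact baseline, the population regret of AMOL can be of order $\min(B,\sigma/\gamma)$. Tail weights remove this bias at a logarithmic rate, and no other weights or convex losses are faster. A polynomial rate requires leaving the class of Section 2.2, for example by using the ramp loss.

Our lower bounds concern linear scores, a ridge penalty and a fixed baseline. They do not contradict consistency results for Gaussian kernels. They also do not cover losses that use a pilot fit on the covariates, such as the iterative reweighting of Chandrasekaran et al.\ (2025). Some restriction of this kind is needed, since a pilot fit could already contain the answer. The constants $c$ and $\gamma_0$ given by the proof are very small and have not been optimized. Finally, the tail-weighted learner relies on a common error law and a known extreme quantile. Its purpose is to establish sharpness.

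\bigskip
\begin{center}
\bf APPENDIX
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the Paley--Zygmund inequality, $P(X\ge tEX)\ge(1-t)^2(EX)^2/EX^2$ for $X\ge0$ and $0<t<1$. We also use that a symmetric log-concave density is nonincreasing on $[0,\infty)$ and has a nondecreasing hazard $\eta(w)=\varphi(w)/P(\xi>w)$ (Bagnoli and Bergstrom, 2005).

\begin{lem}\label{quant}
(a) On $[1,n/2]$, the function $\Delta_n(k)$ is concave in $k$ and convex in $\log k$, and $\Delta_n(1)=0$.

\noindent(b) If $M\ge1$, $Mp\le1/2$ and $0\le\epsilon\le Q(p)-Q(Mp)$, then $\varphi(w-\epsilon)\le M\varphi(w)$ for all $w\le Q(p)$.
\end{lem}

\begin{proof}
Part (a) follows from the monotonicity of $\varphi$ and $\eta$, because
\begin{equation}\label{deriv}
\Delta_n'(k)=\frac1{n\varphi(Q(k/n))},\qquad k\Delta_n'(k)=\frac1{\eta(Q(k/n))}.
\end{equation}
For (b), put $q=Q(p)$. The same two monotonicities give $\varphi(q-\epsilon)\le\varphi(Q(Mp))\le M\varphi(q)$. For $w\le q$, log-concavity gives $\varphi(w-\epsilon)\varphi(q)\le\varphi(w)\varphi(q-\epsilon)$. Divide by $\varphi(q)>0$.
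\end{proof}

The unfavorable models are built from the following \emph{block}, with parameter $0<\rho<1$. A subject has a type $Y\in\{-1,0,1\}$ and two covariates $z,x$, which are independent given $Y$. The covariate $x\in\{-1,1\}$ has conditional mean $Y/2$. If $Y\ne0$, then $z=\rho Y$. If $Y=0$, then $z$ is a fair sign.

Call $(b,\beta,\alpha)$ \emph{correct} if $\sgn(b+\beta\rho y+\alpha x)=y$ for all $y,x\in\{-1,1\}$. Correctness implies
\begin{equation}\label{correct}
\beta>0,\qquad |b|+|\alpha|\le\rho\beta .
\end{equation}
Given convex functions $\ell_i:\mathbb R\to\mathbb R$ and $\lambda>0$, call a finite sample from the block \emph{lost} if there is no correct $(b,\beta,\alpha)$ for which $(\beta,\alpha)$ minimizes
\begin{equation}\label{block}
\sum_i\ell_i(b+\beta z_i+\alpha x_i)+\frac\lambda2(\beta^2+\alpha^2)
\end{equation}
at that value of $b$.

\begin{lem}\label{key}
Let $\rho\le10^{-5}$, and let the $\ell_i$ and $\lambda$ be nonrandom. Suppose that the subjects are independent, with possibly different type distributions, and put $\pi_i=P(Y_i=0)$. The sample is lost with probability at least $1/50$ under either of the following conditions.

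\noindent(i) $\pi_i\ge1/3$ for all $i$.

\noindent(ii) Each $\ell_i$ has a $\lambda$-Lipschitz derivative, and $\pi_i\ge10^5\rho$ outside a nonrandom set ${\cal E}$ with $|{\cal E}|\le10^{-3}\rho^{-2}$.
\end{lem}

\begin{proof}
In case (i), put ${\cal E}=\emptyset$. Write $\ell'_{i,-}$ and $\ell'_{i,+}$ for the left and right derivatives, and let $a_i=\ell'_{i,-}(0)$. Define
\[
S=\sum_ia_iY_i,\qquad T=\sum_ia_ix_i,\qquad Z=\sum_{i:Y_i=0}a_iz_i,\qquad \Gamma=(ET^2)^{1/2}.
\]

{\it Step 1: first-order conditions.} Suppose that a correct triple minimizes (\ref{block}) in $(\beta,\alpha)$, and put $f_i=b+\beta z_i+\alpha x_i$. Then $\sgn(f_i)=\sgn(z_i)$ for all $i$. By (\ref{correct}), $|f_i|\ge(1-\rho)\beta$ if $Y_i=0$, and $|f_i|\le2\rho\beta$ otherwise.

There are subgradients $a_i+r_i\in\partial\ell_i(f_i)$ such that
\[
\sum_i(a_i+r_i)z_i+\lambda\beta=0,\qquad \sum_i(a_i+r_i)x_i+\lambda\alpha=0 .
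\]
Convexity gives $r_iz_i\ge0$. This includes the case $f_i=0$, since $a_i$ is the left derivative. Hence
\begin{align}
\sum_{i:Y_i=0}|r_i|+\lambda\beta&\le\rho|S|-Z,\label{foc1}\\
|T|&\le\sum_i|r_i|+\rho\lambda\beta.\label{foc2}
\end{align}
By (\ref{foc1}), the sample is lost whenever $Z\ge\rho|S|$. If $\Gamma=0$, all the $a_i$ vanish and this settles the lemma. Assume from now on that $\Gamma>0$.

{\it Step 2: a second sufficient condition.} For $u\ge0$, let
\[
C_i^{+1}(u)=\ell'_{i,+}(u)-a_i,\qquad C_i^{-1}(u)=a_i-\ell'_{i,-}(-u),\qquad C_i=C_i^{+1}+C_i^{-1}.
\]
These functions are nonnegative, nondecreasing and right-continuous. Define
\[
u_*=\inf\Big\{u\ge0:\sum_{i\notin{\cal E}}C_i(u)\ge\Gamma/4\Big\},\qquad
V=\sum_{i\notin{\cal E}:\,Y_i=0}C_i^{z_i}(u_*),
\]
with $V=\infty$ if $u_*=\infty$. The number $u_*$ is nonrandom. When it is finite, $\Sigma=\sum_{i\notin{\cal E}}C_i(u_*)\ge\Gamma/4$.

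Let $h>0$ satisfy $h(1+2\rho|{\cal E}|)\le1/4$. We claim that the sample is lost if
\begin{equation}\label{event}
\rho|S|-Z\le h\Gamma,\qquad V+\lambda u_*>h\Gamma,\qquad |T|\ge\Gamma/2 .
\end{equation}
Suppose otherwise. If $\beta>2u_*$, every subject with $Y_i=0$ has $|f_i|>u_*$, and so $|r_i|\ge C_i^{z_i}(u_*)$. Then (\ref{foc1}) gives $V+\lambda u_*\le h\Gamma$, a contradiction.

Thus $0<\beta\le2u_*$ and $2\rho\beta<u_*$. The subjects outside ${\cal E}$ with $Y_i\ne0$ contribute at most $\sum_{i\notin{\cal E}}C_i(2\rho\beta)<\Gamma/4$ to the right side of (\ref{foc2}). Each subject in ${\cal E}$ with $Y_i\ne0$ contributes at most $2\rho\lambda\beta\le2\rho h\Gamma$, by the Lipschitz condition and (\ref{foc1}). The remaining terms total at most $h\Gamma$, again by (\ref{foc1}). Therefore $|T|<\Gamma/2$, a contradiction. This proves the claim.

{\it Step 3: moments.} We have $ES=2ET$ and $\Var(S)\le\|a\|^2$. Since $|Ex_i|\le1/2$, we also have $\frac34\|a\|^2\le\Var(T)\le\|a\|^2$. Hence $ES^2\le4\Gamma^2$. Next,
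\[
E(x_i-Ex_i)^4\le\tfrac94\Var(x_i)\le3\Var(x_i)^2,
\]
so $E(T-ET)^4\le3\Var(T)^2$ by independence. The Minkowski and Cauchy--Schwarz inequalities give $ET^4\le(1+\sqrt3)^2\Gamma^4\le8\Gamma^4$. By the Markov and Paley--Zygmund inequalities,
\begin{equation}\label{mom}
P(|S|>20\Gamma)\le0.01,\qquad P(|T|\ge\Gamma/2)\ge9/128 .
\end{equation}

{\it Step 4: case (ii).} Take $h=20\rho$, so that $h(1+2\rho|{\cal E}|)\le20\rho+0.04\le1/4$. Given all the $Y_i$ and $x_i$, the variable $Z$ is symmetric. By (\ref{mom}), the events $|S|\le20\Gamma$, $|T|\ge\Gamma/2$ and $Z\ge0$ therefore hold together with probability at least $0.03$. They imply the first and third conditions in (\ref{event}).

The second condition is automatic if $\lambda u_*>20\rho\Gamma$. Otherwise, $V$ is a sum of independent variables in $[0,20\rho\Gamma]$, and $EV\ge10^5\rho\Sigma/2\ge12500\rho\Gamma$. Chebyshev's inequality gives
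\[
P(V\le h\Gamma)\le P(V\le EV/2)\le80\rho\Gamma/EV<0.01 .
\]
Thus (\ref{event}) has probability at least $0.02$.

{\it Step 5: case (i).} The variable $Z$ is symmetric, with $\|a\|^2/3\le EZ^2\le\|a\|^2$. Since $\pi_i\le3\pi_i^2$, it satisfies $EZ^4\le3(EZ^2)^2$. The Paley--Zygmund inequality gives $P(Z\ge\|a\|/3)\ge2/27$. If $\|a\|\ge60\rho\Gamma$, then $Z\ge\rho|S|$ with probability at least $2/27-0.01$, and Step 1 applies.

If $\|a\|<60\rho\Gamma$, take $h=620\rho<1/48$. Now $\Var(T)\le(60\rho\Gamma)^2$, so $|ET|\ge0.99\Gamma$. By Chebyshev's inequality and (\ref{mom}), each of the events $|Z|>600\rho\Gamma$, $|S|>20\Gamma$ and $|T|<\Gamma/2$ has probability at most $0.01$. When $u_*$ is finite, $0\le V\le\Sigma$ and $EV\ge\Sigma/6$, so $P(V>\Sigma/12)\ge1/12$. As $\Sigma/12\ge\Gamma/48>h\Gamma$, the event (\ref{event}) has probability at least $1/12-0.03>0.02$. When $u_*=\infty$, its second condition is automatic and the same bound holds.
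\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower}}.

{\it The outcome distribution.} Take $s=0$, $P(Y=0)=1/2$ and $P(Y=1)=P(Y=-1)=1/4$. Let $\omega$ be an independent fair sign. For $0\le\delta'\le\delta$ and $0\le\epsilon\le Q(p)-Q(Mp)$, put
\[
\tau_0=\delta'+\epsilon,\qquad \tau=\tau_0Y,\qquad m=\delta'\omega\,I(Y=0).
\]
Given $A$, the density of $R$ at $r$ is $\{\varphi(r-\delta')+\varphi(r+\delta')\}/2$ when $Y=0$. It is $\{\varphi(r-\tau_0)+\varphi(r+\tau_0)\}/2$ when $Y\ne0$.

Call a subject \emph{exceptional} if $|R|>\delta'+Q(p)$. This requires $|\xi|>Q(Mp)$, so it has probability at most $2Mp$. For every other subject, Lemma \ref{quant}(b) and symmetry give
\begin{equation}\label{post}
P(Y=0\mid A,R)\ge1/(1+M).
\end{equation}
Conditional on all the $(A_i,R_i)$ and the learners' random numbers, the losses and penalties are fixed. The subjects remain independent, and the law of $(z_i,x_i)$ given $Y_i$ is unchanged. We apply Lemma \ref{key} to this conditional distribution.

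{\it Part (b).} Take $H=(z,x)/\sqrt2$, $\rho=\sqrt2\gamma$, $\delta'=0$, $p=1/n$, $M=2$ and $\tau_0=\min\{B,\Delta_n(2)\}$. Conditions (C.1)--(C.3) hold with $v=(1,0)^T$. No subject is exceptional with probability at least $(1-4/n)^n\ge2^{-8}$. On that event, (\ref{post}) gives condition (i) of Lemma \ref{key}. After rescaling the coefficients and $\lambda$, criterion (\ref{crit}) is (\ref{block}).

If the sample is lost, the rule errs at one of the four points with $Y\ne0$. Each has probability at least $1/16$, so the regret is at least $\tau_0/8$. This proves (b).

{\it Part (a).} Put
\[
k=\gamma^{-2},\quad k'=10^{-6}k,\quad M=\gamma^{-1/3},\quad p=\frac{k'}{Mn},\quad J=\lceil1/\gamma\rceil,\quad \rho=\gamma\sqrt{3J}\le\sqrt{6\gamma}.
\]
For sufficiently small $\gamma_0$, we have $k'\ge M\ge2$ and $10^5\rho\le1/(1+M)$. By the two properties in Lemma \ref{quant}(a),
\begin{align*}
Q(p)-Q(Mp)&=\Delta_n(k')-\Delta_n(k'/M)\ge\frac{\log M}{\log k'}\,\Delta_n(k')\\
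&\ge\frac16\,\frac{k'-1}{k-1}\,\Delta_n(k)\ge\frac{10^{-6}}{12}\,\Delta_n(k).
\end{align*}
Choose $\delta'$ and $\epsilon$ so that $\tau_0=\min\{B,\delta+Q(p)-Q(Mp)\}$. It suffices to prove a regret bound of order $\tau_0$.

Give each subject an independent uniform block label $G\in\{1,\dots,J\}$ and an independent uniform index $U\in\{1,\dots,10n^2\}$. With mutually orthonormal vectors $e_j,e_j',e_u''$, set
\[
H=(z\,e_G+x\,e_G'+\omega\,e_U'')/\sqrt3 .
\]
Both $m$ and $\tau$ are functions of $H$. Conditions (C.1)--(C.3) hold with $v=J^{-1/2}\sum_je_j$.

The $U_i$ are distinct with probability at least $19/20$. By Markov's inequality, there are at most $20k'$ exceptional subjects with probability at least $9/10$. Condition also on all the $G_i$ and $U_i$, and assume these two events. At least $J/2$ blocks then contain at most $40k'/J\le10^{-3}\rho^{-2}$ exceptional subjects each.

Fix a learner, and write its coefficient vector as
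\[
\theta=\sqrt3\Big(\sum_j\beta_je_j+\sum_j\alpha_je_j'+\sum_ut_ue_u''\Big).
\]
Put $\lambda'=6\lambda$. At the minimizer, $t_u=0$ for every index absent from the sample. Minimizing over $t_{U_i}$ replaces $L_i$ by
\[
\ell_i(f)=\min_t\{L_i(f+t)+\lambda't^2/2\},
\]
which does not depend on $\omega_i$. This is the Moreau envelope of $L_i$, so it is convex and has a $\lambda'$-Lipschitz derivative (Moreau, 1965). At the chosen intercept, each pair $(\beta_j,\alpha_j)$ minimizes (\ref{block}) over the subjects of block $j$, with penalty $\lambda'$.

By (\ref{post}), condition (ii) of Lemma \ref{key} holds in at least $J/2$ blocks. The definition of a lost block ranges over all intercepts, so different blocks are lost independently. Chernoff's bound shows that at least $J/200$ blocks are lost, except with probability $\exp(-J/800)$.

In a lost block, the rule errs at one of the four points with $Y\ne0$ for every new subject whose index $U$ is absent from the sample. The block therefore contributes at least $2\tau_0(16J)^{-1}/2$ to the regret. The total regret is at least $\tau_0/3200$.

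For a list of at most $\exp\{1/(1600\gamma)\}$ learners, the union bound gives failure probability at most $\exp\{-1/(1600\gamma)\}$, which is below $1/10$ for small $\gamma_0$. The two conditioning events are common to all the learners. The conclusion thus holds with probability at least $1-1/20-1/10-1/10=3/4$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}}.

Put $k=\gamma^{-2}$ and $y_i=\sgn(W_i)$. The variable $\xi'=A{\cal D}^*(H)\xi$ has density $\varphi$ and is independent of $H$. It satisfies
\begin{equation}\label{signed}
W{\cal D}^*(H)\ge|\tau(H)|-\delta+\xi' .
\end{equation}
A subject is therefore kept with a label different from ${\cal D}^*(H)$ with probability at most $1/n$.

We use a standard leave-one-out argument (Vapnik, 1998; Zhang, 2003). Let $\Phi$ be criterion (\ref{tail}) on $n+1$ subjects, with the same threshold, and let $\widetilde\theta$ minimize it. At $v/\gamma$, a correct label has zero loss and an incorrect label has loss at most $1+1/\gamma$. Hence
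\[
2E\Phi(\widetilde\theta)\le k+4(1+1/\gamma)\le2k .
\]
The optimality condition is $\widetilde\theta=\sum_i\nu_iy_iH_i$, where the sum is over kept subjects and $0\le\nu_i\le1$. Here $\nu_i=1$ if $y_i\widetilde\theta^TH_i<1$, and $\nu_i=0$ if $y_i\widetilde\theta^TH_i>1$. Consequently,
\[
\sum_i\nu_i=\sum_i(1-y_i\widetilde\theta^TH_i)^++\|\widetilde\theta\|^2\le2\Phi(\widetilde\theta).
\]
Without subject $i$, the criterion is 1-strongly convex and has subgradient $\nu_iy_iH_i$ at $\widetilde\theta$. Its minimizer $\widetilde\theta_{-i}$ is therefore within $\nu_i$ of $\widetilde\theta$. If $\nu_i<1$, this gives $y_i\widetilde\theta_{-i}^TH_i\ge1-\nu_i>0$. The expected number of kept subjects with $y_i\widetilde\theta_{-i}^TH_i\le0$ is thus at most $2k$.

Put $q=Q(k/n)$ and $t(H)=|\tau(H)|-\Delta_n(k)-2\delta$. By (\ref{signed}), a new subject is kept with the correct label with conditional probability at least $\psi(H)=P\{\xi'>q-t(H)\mid H\}$. Exchangeability gives
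\begin{equation}\label{loo}
E\big[\psi(H)\,I\{\widehat{\cal D}(H)\ne{\cal D}^*(H)\}\big]\le2k/n .
\end{equation}
If $0\le t(H)\le q$, then $\psi(H)\ge t(H)\varphi(q)$. If $t(H)>q$, then $\psi(H)\ge1/2$. In all cases,
\[
|\tau(H)|\le\Delta_n(k)+2\delta+\psi(H)\{1/\varphi(q)+2B\}.
\]
Together with (\ref{loo}), this yields
\[
E\Reg(\widehat{\cal D})\le2\Delta_n(k)+4\delta+\frac{4k}{n\varphi(q)}+\frac{8Bk}n .
\]
Concavity and (\ref{deriv}) give $\Delta_n(k)\ge(k-1)/\{n\varphi(q)\}$. Since $k\ge25$, the third term is at most $5\Delta_n(k)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{sharp}}.

The upper bound follows from Theorem \ref{upper} and $\Reg\le2B$. Given Theorem \ref{lower}(a), it remains to obtain the term $B/(n\gamma^2)$ in the lower bound.

Let $d=\lfloor\gamma^{-2}\rfloor$. Let $H$ equal each of the unit vectors $e_2,\dots,e_d$ with probability $1/(2n)$, and $e_1$ otherwise. Take $m=s=0$ and $\tau(e_j)=B\chi_j$, where the $\chi_j$ are independent fair signs. Condition (C.1) holds with $v=\chi/\sqrt d$. Each $e_j$ with $j\ge2$ is absent from the sample with probability at least $1/2$, and any learner then errs there with probability $1/2$. The average regret is at least $B(d-1)/(4n)\ge B/(8n\gamma^2)$.

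Finally, (\ref{deriv}) gives
\[
\Delta_n(k)=\int_1^k\frac{dx}{x\,\eta(Q(x/n))}\longrightarrow\frac{\log k}{\sup\eta},
\]
which proves the criterion for convergence. For normal errors, $\eta(Q(p))\asymp\sqrt{\log(1/p)}/\sigma$ on $0<p\le1/2$. The integral is then of order $\sigma\{\sqrt{\log n}-\sqrt{\log(n/k)}\}\asymp\sigma\log k/\sqrt{\log n}$, as in the table. The other two rows follow from their explicit quantiles. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{pop}}.

Put $u={\cal D}^*(H)(b+\theta^TH)$ and $w(H)=E[\{-W{\cal D}^*(H)\}^+\mid H]$. Then $w(H)\le\mu/2$, with equality if $\tau(H)=0$. Since $(1-u)^++(1+u)^+=2+(|u|-1)^+$, the population criterion equals a constant plus
\begin{equation}\label{popcrit}
E\big[|\tau(H)|(1-u)^++w(H)(|u|-1)^+\big].
\end{equation}
This is at least half the regret. At $(b,\theta)=(0,v/\gamma)$ it is at most $\mu/(2\gamma)$. The upper bound follows.

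For the lower bound, use the covariates and types of Theorem \ref{lower}(b), with $\rho=\sqrt2\gamma<1/3$, $m=0$, $\tau=\tau_0Y$ and $\tau_0=\min\{B,\mu/(3\rho)\}$. Write the score as $b+\beta z+\alpha x$. The subjects with $Y=0$ make (\ref{popcrit}) coercive, so a minimizer exists. Suppose that some minimizer is correct.

If $(1-\rho)\beta>1$, decrease $\beta$ slightly. The subjects with $Y=0$ lower (\ref{popcrit}) at rate $\mu/4$. The others raise it at rate at most $\tau_0\rho/2\le\mu/6$. This contradicts minimality, so $\beta\le1/(1-\rho)$. It follows from (\ref{correct}) that $|u|\le2\rho/(1-\rho)<1$ whenever $Y\ne0$.

Now replace $(\beta,\alpha)$ by $(\beta-t,\alpha+t)$ for a small $t>0$. When $Y=0$, the positive number $u$ changes by $0$ or $-2t$, so its loss does not increase. When $Y\ne0$, the loss is $\tau_0(1-u)$, and the conditional mean of $u$ increases by $t(1/2-\rho)$. This again contradicts minimality. No minimizer is correct, and each has regret at least $\tau_0/8\ge\min(B,\mu/\gamma)/40$. \hfill$\square$

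\medskip
\noindent\textbf{Proof of Corollary \ref{multi}}.

When $I_j=1$, we have $N_{j+1}-N_j=\xi_j$. Summation by parts shows that each pseudo-outcome equals $m(H)+A_1\tau(H)+\zeta$, where
\[
\zeta_{\rm simple}=\xi_1+w_K\sum_{j=2}^K\xi_j,\qquad \zeta_{\rm efficient}=\sum_{j=1}^Kw_j\xi_j .
\]
The indicators are independent of $(H,A_1,\xi_1,\dots,\xi_K)$, with $Ew_j=1$ and $Ew_j^2=2^{j-1}$. Both errors are therefore symmetric and independent of $(H,A_1)$, and the variance formulas follow.

Put $\kappa=\sigma\sqrt{2/\pi}$. Jensen's inequality and the triangle inequality give
\[
\kappa\sqrt{K-1}\le E|\zeta_{\rm simple}|\le\kappa(1+\sqrt{K-1}),\qquad E|\zeta_{\rm efficient}|\le\kappa K .
\]
The largest index with $I_j=1$ equals $j$ with probability at least $2^{-j}$. Given this event, $\zeta_{\rm efficient}$ is centered normal with standard deviation at least $2^{j-1}\sigma$. Summing over $j$ gives $E|\zeta_{\rm efficient}|\ge\kappa K/2$. Theorem \ref{pop} completes the proof. \hfill$\square$

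\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bagnoli, M., \& Bergstrom, T. (2005). Log-concave probability and its applications. \emph{Economic Theory}, 26, 445--469.
\item Ben-David, S., Loker, D., Srebro, N., \& Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. \emph{International Conference on Machine Learning}.
\item Chandrasekaran, G., Kontonis, V., Stavropoulos, K., \& Tian, K. (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.
\item Chen, S., Tian, L., Cai, T., \& Yu, M. (2017). A general statistical framework for subgroup identification and comparative treatment scoring. \emph{Biometrics}, 73, 1199--1209.
\item Daniely, A., Linial, N., \& Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. \emph{Conference on Learning Theory}.
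\item Diakonikolas, I., Gouleakis, T., \& Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075.
\item Kitagawa, T., Sakaguchi, S., \& Tetenov, A. (2021). Constrained classification and policy learning. arXiv:2106.12886.
\item Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., \& Zeng, D. (2016). Robust hybrid learning for estimating personalized dynamic treatment regimens. arXiv:1611.02314.
\item Long, P. M., \& Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78, 287--304.
\item Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93, 273--299.
\item Vapnik, V. N. (1998). \emph{Statistical Learning Theory}. Wiley.
\item Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.
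\item Zhang, T. (2003). Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15, 1397--1437.
\item Zhao, Y., Zeng, D., Laber, E. B., \& Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. \emph{Journal of the American Statistical Association}, 110, 583--598.
\item Zhao, Y., Zeng, D., Rush, A. J., \& Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association}, 107, 1106--1118.
\item Zhou, X., Mayer-Hamblett, N., Khan, U., \& Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. \emph{Journal of the American Statistical Association}, 112, 169--187.
\end{list}

\end{document}
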